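# A Sharp Law of Forgetting for Sequential Learners with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that learns one sample at a time disturbs what it has already stored. We determine how much of this interference is unavoidable, over all architectures and learning algorithms, when the samples are independent and identically distributed and the learner has $B$ bits of adjustable state. Let the *retention* $\gamma_t$ be the expected amount by which the trained network scores better on the $t$th sample than on a fresh one, for any score in $[-1,1]$. We prove that after one pass the weakly retained samples satisfy

$$\sum_t\gamma_t^2\log_2(1/|\gamma_t|)\le(1+o(1))B,$$

where $o(1)$ vanishes with the threshold defining weak retention. The constant is optimal: on random labels, a look-up table asymptotically attains every monotone curve of weak retentions that the inequality allows, provided none is exponentially small in $B$. It follows that, for one-pass learners on $n\gg B$ samples, the Occam bound on the expected generalization gap improves by the factor $\sqrt{\ln(n/B)}$. Up to constant factors, and for sample sizes and ages below an exponential in $B$, we also determine the benefit of repeated epochs in a fixed order and the monotone forgetting curves that can be sustained at all times.

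## 1 Introduction

When a network is trained incrementally, each update changes its response to inputs that were learned earlier. Weaver, Baird and Polycarpou [1] gave a measure of this interference that applies to general architectures and learning algorithms. They showed that sigmoidal networks can make it arbitrarily small if enough weights are available. They also singled out the larger problem of balancing interference, memory and generalization, with the look-up table at one extreme and distributed networks at the other. Their theorem leaves the size of the network unrestricted. This paper asks what the best possible learner forgets when its memory is fixed.

Forgetting has a large literature, beginning with experiments such as [2]. Precise results on its time course concern restricted kinds of learner. Amit and Fusi [3] showed that simple bounded synapses forget exponentially fast. Lahiri and Ganguli [4] bounded the signal-to-noise curve of any population of independent Markov synapses. Benna and Fusi [5] designed a synapse whose signal decays approximately as the inverse square root of age. These analyses do not cover back-propagation, replay buffers, or other methods that coordinate their weights.

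Results for unrestricted learners mostly concern high accuracy. Memory must grow with the number of tasks if every task is to remain solved [6, 7], and recalling every label exactly can take more memory online than offline [8, 9]. A network that has seen many more samples than it has bits can keep only a faint trace of most of them. In this regime the best general bound known to us is the counting bound behind Occam's razor [10], in its information-theoretic form [11, 12]:

$$\sum_t\gamma_t^2\le 2B\ln2. \tag{1}$$

This bound holds equally for a learner that sees all the samples at once, so it says nothing about the cost of learning sequentially.

Our main result identifies that cost. For independent, identically distributed samples seen once, a weak retention $\gamma$ costs asymptotically $\gamma^2\log_2(1/\gamma)$ bits, and these costs add (Theorem 1). On random labels a look-up table pays no more, for any monotone curve of weak retentions that are not exponentially small in $B$ (Theorem 2). In this regime no distributed representation improves on a completely local one.

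Three further results follow.

- On $n\gg B$ samples, a one-pass learner can overfit, to leading order, no more than the Occam bound permits for $B/\ln(n/B)$ bits. This is sharp when $\log(n/B)=o(B)$ (Corollary 1).
- If the samples are repeated in a fixed order and $B$ is at least a large multiple of $\log(n/B)$, then on the order of $\log(n/B)$ epochs are necessary and sufficient to memorize within a constant factor of a batch learner (Theorem 3).
- A learner that must be ready for testing at every moment obeys a stricter law. We determine it up to constant factors for monotone curves and ages up to $2^B$ (Theorem 4).

The closest earlier technique is from streaming complexity. Braverman, Garg and Woodruff [13] proved that predicting the majority of $n$ fair coins with constant advantage takes $\Omega(\log n)$ bits. They also treated several independent streams, and Braverman et al. [14] obtained $\Omega((\log n)/r)$ for $r$ passes. We use their ideas of charging a memory state for its information about each earlier sample and summing a harmonic series over time lags. In those problems the statistics to be computed are prescribed, whereas a learner may choose any representation. Two additional ideas give a bound that is independent of representation and has the exact constant. We measure time by accumulated mean squared interference, adapting the measure of [1], and we control rare large interference with independent continuations of the training run.

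Section 2 gives the definitions and basic inequalities. Section 3 states the law of forgetting and shows that it is attained. Section 4 treats generalization and repeated epochs, and Section 5 treats learning without a fixed test time. Section 6 concludes, and the Appendix proves Theorem 1.

## 2 Definition of Retention and Lasting Interference

Let $Z_1,Z_2,\dots$ be independent samples from one distribution on a standard Borel space. Let $Z'$ be a further sample, independent of everything else. We write $\log$ for the base-two logarithm and measure information in nats. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Definition 1** *For an integer $B\ge1$, a $B$-bit learner has a state $W_t\in\{0,1\}^B$ that evolves by*

$$W_t=U_t(W_{t-1},Z_t,\xi).$$

*The maps $U_t$ are arbitrary measurable functions, $\xi$ is a random seed independent of the samples, and $W_0$ depends only on $\xi$. We put $b=B\ln2$.*

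The state includes everything that carries information from one sample to the next: finite-precision weights, optimizer variables and any replay buffer. Fixed weights, computation, randomness and knowledge of the time are free.

**Definition 2** *Let $\phi(z,w)\in[-1,1]$ be a measurable score, which may also depend on $n$ and $\xi$. The retention of sample $t$ at time $n$ is*

$$\gamma_t=E\,\phi(Z_t,W_n)-E\,\phi(Z',W_n).$$

Our impossibility results hold for every distribution and score. Our constructions concern the *memorization task*. Here $Z_t=(x_t,y_t)$, the input $x_t$ is uniform on a cube of any dimension, and $y_t$ is an independent random sign. The learner chooses an input/output map $f(x,w)\in[-1,1]$, and the score is $yf(x,w)$. A random guess with mean $f(x_t,W_n)$ then recalls $y_t$ with probability $(1+\gamma_t)/2$. A *look-up table* divides the cube into cells of equal volume and keeps one value for each.

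The measure in [1] compares the effects of an infinitesimal update at the training point and at another point. We need the part of an update's effect that survives to the end of training. Let $\mathcal F_s=(\xi,Z_1,\dots,Z_s)$, and define

$$F_s(z)=E[\phi(z,W_n)\mid\mathcal F_s]$$

by integrating over the later samples. This is a function of $z$, $W_s$ and $\xi$.

**Definition 3** *The lasting interference of sample $t$ is*

$$d_t=E\big[(F_t(Z')-F_{t-1}(Z'))^2\big].$$

Since $\gamma_t=E[F_t(Z_t)-F_{t-1}(Z_t)]$, the ratio $\gamma_t^2/d_t$ is an analogue of the localization of [1]. The sequence $F_s(Z')$ is a martingale in $[-1,1]$, so

$$\sum_{t=1}^n d_t\le1. \tag{2}$$

Memory imposes a second constraint. For $t\le s$, let $I_{t,s}=I(Z_t;W_s\mid\mathcal F_{t-1})$. The chain rule gives

$$\sum_{t=1}^s I_{t,s}\le b\qquad\text{for every }s. \tag{3}$$

Because $Z_t$ is independent of $\mathcal F_{t-1}$, we also have $I_{t,s}=I(Z_t;\mathcal F_{t-1},W_s)$. Pinsker's inequality gives $\gamma_t^2\le2I_{t,n}$, and (1) follows. This proof of (1) applies to any $B$-bit function of the seed and the samples.

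The following standard inequality connects (2) and (3).

**Lemma 1** *Let $Y$ be a random element independent of $Z'$. Suppose $|T(z,Y)|\le\tau$ and $E\,T(Z',Y)^2\le v$, and put $\operatorname{gap}(T)=E\,T(Z_t,Y)-E\,T(Z',Y)$. For every $\lambda>0$,*

$$\lambda\,|\operatorname{gap}(T)|\le I(Z_t;Y)+\tfrac12\lambda^2v\,e^{\lambda\tau}.$$

**Proof.** The variational formula for relative entropy [17] gives

$$\lambda E\,T(Z_t,Y)\le I(Z_t;Y)+\ln E\,e^{\lambda T(Z',Y)}.$$

Apply $\ln u\le u-1$ and $e^x-1-x\le\frac12x^2e^{|x|}$, and repeat with $-T$. $\diamond$

Our basic test function is $G=F_s-F_{t-1}$, where $t\le s\le n$. It depends only on $z$, $\mathcal F_{t-1}$ and $W_s$, and it satisfies

$$|G|\le2,\qquad \operatorname{gap}(G)=\gamma_t,\qquad E\,G(Z')^2=d_t+\dots+d_s. \tag{4}$$

## 3 The Law of Forgetting

Two look-up tables for the memorization task illustrate the problem.

**Example 1:** Each of $B$ cells stores the last label that fell in it. Then $\gamma_t=(1-1/B)^{n-t}$. Forgetting is exponential, and the mean retention is at most $B/n$. $\diamond$

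**Example 2:** Each of $D$ cells adds up its labels and reports the sign of the sum. For $n\gg D$, every sample has retention approximately $\sqrt{2D/(\pi n)}$. A batch learner would store only the $D$ signs. The sequential learner carries the sums, whose typical range takes about $\frac12\log(n/D)$ bits each. $\diamond$

The extra digits in Example 2 are discarded when training ends, so one might hope that a better architecture could do without them. The next theorem shows that none can.

**Theorem 1** *(Law of Forgetting) For every $\eta>0$ there is a $\gamma_0>0$ such that, for every $B$ and $n$, every sample distribution, every score and every $B$-bit learner,*

$$\sum_{t:\ 0<|\gamma_t|\le\gamma_0}\gamma_t^2\log\frac1{|\gamma_t|}\le(1+\eta)B. \tag{5}$$

The Appendix contains the proof. Informally, let $v$ be the lasting interference accumulated since time $t$. Lemma 1 and (4) suggest that the current state must hold $\gamma_t^2/(2v)$ nats about sample $t$, as long as $v\gg\gamma_t^2$. By (2), training lasts at most one unit on this clock. Integrating over $\gamma_t^2\ll v\le1$ gives an average charge of $\gamma_t^2\ln(1/|\gamma_t|)$ against the memory. The work lies in removing the factor $e^{\lambda\tau}$ from Lemma 1 throughout this range.

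We now show that (5) describes the attainable monotone curves in the regime of weak retention.

**Theorem 2** *(Optimality of Look-up Tables) For every $\eta\in(0,1)$ there is a $\gamma_0>0$ with the following property. Suppose that*

$$2^{-\gamma_0B}\le g_1\le\dots\le g_n\le\gamma_0
\qquad\text{and}\qquad
\sum_t g_t^2\log\frac1{g_t}\le(1-\eta)B.$$

*Then a $B$-bit look-up table achieves $\gamma_t\ge g_t$ for every $t$ in the memorization task.*

**Proof.** Only a few cells are kept at high precision at any time. Each is reduced to a sign when its value crosses a threshold, as in Wald's sequential test [15].

Fix $\epsilon>0$ small in terms of $\eta$. Below, $o(1)$ refers to $\gamma_0\to0$, which by hypothesis forces $B\to\infty$. Let $\ell_t$ be the least integer of the form $\lceil(1+\epsilon)^k\rceil$ that is at least $\log(1/g_t)$. Put

$$N=\lfloor\epsilon B\rfloor,\qquad D_t=\Big\lfloor\frac{(1-3\epsilon)B}{\ell_t+2}\Big\rfloor .$$

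Let $\alpha_t$ be the least multiple of $2^{-\ell_t}$ that is at least $(1+\epsilon)g_tN/D_t$. Both $D_t$ and $N/D_t$ tend to infinity uniformly in $t$, and $2^{-\ell_t}\le g_t$. Hence, for small $\gamma_0$,

$$D_t\ge\frac{(1-5\epsilon)B}{\log(1/g_t)},\qquad
\alpha_t\le(1+2\epsilon)\frac{g_tN}{D_t}\le\epsilon. \tag{6}$$

The table has $N$ cells, each *unused*, *active* or *frozen*. Initially all are unused and have value zero. To freeze a cell with value $h\in[-1,1]$ is to replace $h$ permanently by a random sign with mean $h$. A *phase* is a maximal run of times with the same $\ell_t$. The algorithm is as follows.

1. At the start of a phase, activate $D_t$ unused cells.
2. If $x_t$ falls in an active cell, add $\alpha_ty_t$ to its value. If the absolute value now exceeds $1-\epsilon$, freeze the cell and activate an unused one.
3. At the end of a phase, freeze all active cells.

If the unused cells run out, the algorithm continues with fewer active cells. Active values lie in $2^{-\ell_t}\mathbb Z\cap[-1,1]$. Two bits per cell record its status and its sign if frozen, and the active values are listed in the order of their cells. The state therefore takes at most $2N+D_t(\ell_t+2)\le B$ bits.

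For the analysis, let each frozen cell keep its value from before rounding. This changes neither the course of the algorithm nor the expected output. The value of each cell is then a martingale, and so

$$\gamma_t=\alpha_t\Pr(x_t\text{ falls in an active cell})\ge(1+\epsilon)(1-p)g_t, \tag{7}$$

where $p$ is the probability that all $N$ cells are eventually activated.

To bound $p$, let $Q$ be the sum of the squared values of the cells. Its increment at time $t$ has conditional mean at most $\alpha_t^2D_t/N$ and conditional second moment at most $9\alpha_t^2D_t/N$. By (6),

$$\sum_t\frac{\alpha_t^2D_t}{N}\le\frac{(1+2\epsilon)^2(1-\eta)}{1-5\epsilon}\,N\le(1-\eta/2)N.$$

The final value of $Q$ is thus at most $(1-\eta/2)N$ plus a centered martingale term of variance at most $9N$.

By monotonicity, each value of $\ell_t$ occurs in only one phase. Summing a geometric series, the number of cells frozen in step 3 is at most $CB/(\epsilon\log(1/\gamma_0))=o(N)$. If all cells are activated, the others are frozen in step 2, and then

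$$Q\ge(1-\epsilon)^2(1-o(1))N\ge(1-\eta/4)N.$$

Chebyshev's inequality gives $p\le144/(\eta^2N)=o(1)$. The theorem follows from (7). $\diamond$

## 4 Forgetting and Generalization

If the score is one minus twice a loss with values in $[0,1]$, the expected test loss exceeds the expected training loss by $\frac1{2n}\sum_t\gamma_t$. A limit on retention is therefore also a guarantee of generalization.

**Corollary 1** *As $n/B\to\infty$, uniformly over distributions, scores and $B$-bit learners,*

$$\frac1n\sum_t|\gamma_t|\le(1+o(1))\sqrt{\frac{2B}{n\log(n/B)}}. \tag{8}$$

*If also $\log(n/B)=o(B)$, the mean retention of a look-up table in the memorization task attains the right-hand side.*

**Proof.** Put $\rho=B/n$ and $\theta=\sqrt\rho\,\log(1/\rho)$. By (1), the samples with $|\gamma_t|>\theta$ contribute at most $2\rho/\theta$ to the mean, which is of lower order. For the other samples, Theorem 1 gives

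$$\sum\gamma_t^2\le\frac{(1+o(1))B}{\log(1/\theta)}=\frac{(2+o(1))B}{\log(1/\rho)}.$$

The Cauchy–Schwarz inequality yields (8). For attainment, apply Theorem 2 with every $g_t$ equal to $(1-\eta)\sqrt{2\rho/\log(1/\rho)}$, and let $\eta$ tend to zero slowly. $\diamond$

For comparison, (1) bounds the mean retention by $\sqrt{2B\ln2/n}$. When $1\ll B\ll n$, a batch learner attains this asymptotically by the usual random-coding method of selecting the best of $2^B$ random sign functions. Under the conditions of the corollary, sequential presentation therefore divides the effective memory by $(1+o(1))\ln(n/B)$.

The usual remedy for interference is to present the samples again. An *$r$-epoch learner* applies Definition 1 to the list $Z_1,\dots,Z_n$ repeated $r$ times in the same order. Retention is measured in the final state.

**Theorem 3** *Let $n\ge4B$ and $r\ge1$, and put*

$$R=\sqrt{\frac Bn\min\Big\{1,\frac r{\log(n/B)}\Big\}}.$$

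*For every distribution and score, every $B$-bit, $r$-epoch learner satisfies $\frac1n\sum_t|\gamma_t|\le CR$. If $B\ge C\log(n/B)$, a $B$-bit, $r$-epoch look-up table has mean retention at least $cR$ in the memorization task.*

**Proof.** *Upper bound.* Let $\mathbf W_s$ list the states just after sample $s$ in the $r$ epochs. Following the approach of [14], put

$$\tilde I_{t,s}=I\big(Z_t;\mathbf W_s\mid\xi,(Z_i)_{i\notin[t,s]}\big).$$

For fixed $s$, the chain rule gives $\sum_{t\le s}\tilde I_{t,s}\le rb$. Hence

$$\sum_{t\le s\le n}\tilde I_{t,s}\le nrb. \tag{9}$$

Partition $\{1,\dots,n\}$ into intervals, which we call blocks. Reveal $\xi$ and then, in chronological order, the state at the end of each block in each epoch. Call this record $\Pi$. Each new entry is a function of the preceding entries and the samples of one block. The blocks are therefore conditionally independent given any initial part of $\Pi$.

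For each $z$, consider the martingale of conditional expectations of the final score at $z$ as $\Pi$ is revealed. For a block $[t,s]$, let $\tilde G(z)$ be the sum of the $r$ increments belonging to that block. Every increment has mean zero at $z=Z'$. By conditional independence, an increment belonging to another block also has mean zero at $z=Z_t$. Thus $\operatorname{gap}(\tilde G)=\gamma_t$.

We have $|\tilde G|\le2r$. By orthogonality of increments, the numbers $E\,\tilde G(Z')^2$ sum to at most one over the blocks. The record $\Pi$ is determined by $\xi$, $\mathbf W_s$ and the samples outside $[t,s]$, so $I(Z_t;\Pi)\le\tilde I_{t,s}$. Lemma 1 now gives

$$\lambda|\gamma_t|\le\tilde I_{t,s}+\lambda^2E\,\tilde G(Z')^2\qquad\text{for }0<\lambda\le\frac1{4r}. \tag{10}$$

Put $A=\sum_t|\gamma_t|$, and let $m$ be a positive integer with $rA\le m\le A^2/(8b)$. By (1), $m\le n/4$, and the last $m-1$ samples contribute at most $\sqrt{2bm}\le A/2$ to $A$. There are $m$ partitions whose cuts are spaced $m$ apart. Sum (10) over their blocks of length $m$, with $\lambda=A/(4m)$, to obtain

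$$\sum_{t\le n-m+1}\tilde I_{t,t+m-1}\ge\frac{\lambda A}2-\lambda^2m=\frac{A^2}{16m}. \tag{11}$$

Let $K=\ln(n/B)$. If $r>K$, the bound $A^2\le2bn$ suffices, so assume $r\le K$. If $A\ge16rb\,e^{K/4}$, the sum of $1/m$ over the permitted integers is at least $\ln(A/(16rb))\ge K/4$. Then (9) and (11) give $A^2\le64nrb/K$. Otherwise

$$A^2\le256r^2b^2e^{K/2}\le256\,nrb\,Ke^{-K/2}\le Cnrb/K.$$

In both cases $A/n\le CR$.

*Construction.* Let $k=\lceil\log(n/B)\rceil$ and $q=\min\{r,k\}$. Let $D=\lfloor c_0B/k\rfloor$ for a small absolute constant $c_0$. The hypothesis ensures $D\ge1$. Use $N=qD$ cells. In epoch $i\le q$, compute the exact label sums in the $i$th group of $D$ cells, and afterwards keep only their signs.

The current sums form an integer vector of $\ell^1$ norm at most $n$. It takes at most $D\log(2e(1+n/D))\le B/2$ bits, and the signs take at most $B/2$ more.

The label sum $S$ of a cell has $ES^2=n/N\ge1$ and $ES^4\le4(n/N)^2$. Hölder's inequality gives $E|S|\ge\frac12\sqrt{n/N}$. The mean retention is $N\,E|S|/n\ge\frac12\sqrt{N/n}\ge cR$. $\diamond$

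## 5 Forgetting Without a Fixed Test Time

The table of Theorem 2 knows when it will be tested, whereas an adaptive controller must be usable throughout its life. We return to a stream of samples that are each seen once. A learner *sustains* a curve $g:\{1,2,\dots\}\to[0,1]$ if, at every time $n$, each sample $t\le n$ has retention at least $g(a)$. Here $a=n-t+1$ is the age of the sample.

Divide the ages into the ranges

$$\mathcal A_0=[1,4B),\qquad \mathcal A_k=\big[B2^{2^k},B2^{2^{k+1}}\big)\quad(k\ge1),$$

and define

$$\Gamma_k=\sum_{a\in\mathcal A_k}g(a)^2,\qquad \|g\|_B=\sum_{k\ge0}\sqrt{2^k\,\Gamma_k}.$$

**Theorem 4** *(i) For any distribution and scores, a curve sustained by a $B$-bit learner satisfies $\|g\|_B\le C\sqrt B$.*

*(ii) If $g$ is nonincreasing, vanishes beyond age $2^B$, and satisfies $\|g\|_B\le\sqrt B$, then a learner with at most $CB$ bits sustains $cg$ in the memorization task.*

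Applying the Cauchy–Schwarz inequality on each $\mathcal A_k$ with $k\ge1$, and $g\le1$ on $\mathcal A_0$, gives a simple consequence of (i):

$$\sum_{a\ge1}\frac{g(a)}{\sqrt a}\le C\sqrt B. \tag{12}$$

The theorem also shows how closely inverse-square-root decay can be approached. For fixed $p>0$, consider

$$g(a)=\frac{\sqrt{B/a}}{\log(a/B)\,(\log\log(a/B))^p},\qquad 4B\le a\le2^B.$$

Here $\sqrt{2^k\Gamma_k}$ is of order $\sqrt B\,k^{-p}$ on each complete range. A positive multiple of this curve, with multiplier independent of $B$, can therefore be sustained with $O(B)$ bits if and only if $p>1$.

**Proof of (i).** It suffices to bound finitely many terms of $\|g\|_B$. Let $T$ exceed all ages that occur below. Write $d^{(n)}_t$ for the lasting interference when the test time is $n$, and put

$$\iota(m)=\frac1T\sum_{t=1}^TI_{t,t+m-1},\qquad
\delta(a)=\frac1T\sum_{n=a}^{2T}d^{(n)}_{n-a+1}.$$

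By (2) and (3), $\sum_{m\le T}\iota(m)\le2b$ and $\sum_{a\le T}\delta(a)\le2$.

For $m\le a$, put $v(a,m)=\delta(a-m+1)+\dots+\delta(a)$. Apply Lemma 1 and (4) with $s=t+m-1$ and $n=t+a-1$, and average over $t\le T$. This gives $\lambda g(a)\le\iota(m)+\lambda^2v(a,m)$ for $0<\lambda\le1/4$. Optimizing over $\lambda$ yields

$$g(a)\le2\sqrt{\iota(m)v(a,m)}+8\iota(m). \tag{13}$$

For $\ell\ge16$, consider the ages $\mathcal A=[B2^\ell,B2^{5\ell/4})$ and the lags $\mathcal M=[B2^{3\ell/4},B2^{7\ell/8})$. Let $p_\ell$ be the sum of $\iota$ over $\mathcal M$, and let $q_\ell$ be the sum of $\delta$ over $[B2^{\ell-1},B2^{5\ell/4})$.

Since $\sum_{m\in\mathcal M}1/m\ge\ell/16$, some $m\in\mathcal M$ has $m\iota(m)\le16p_\ell/\ell$. For this $m$ we have $\sum_{a\in\mathcal A}v(a,m)\le mq_\ell$ and $\iota(m)\le C2^{-3\ell/4}/\ell$. Squaring and summing (13) gives

$$\ell\sum_{a\in\mathcal A}g(a)^2\le Cp_\ell q_\ell+CB2^{-\ell/4}. \tag{14}$$

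For $k\ge4$, the four choices $\ell=2^k(5/4)^i$ with $0\le i\le3$ cover $\mathcal A_k$. As $k$ and $i$ vary, the intervals defining $p_\ell$ have bounded overlap, as do those defining $q_\ell$. Hence $\sum p_\ell\le CB$ and $\sum q_\ell\le C$. Taking square roots in (14) and summing by the Cauchy–Schwarz inequality bounds the terms with $k\ge4$ by $C\sqrt B$. The four remaining terms are bounded by (1). $\diamond$

**Proof of (ii).** We average the outputs of two learners, each with nonnegative retention at every age. The first is Example 1 with $32B$ cells, whose retention is at least $1/2$ up to age $16B$. The second handles older samples. It summarizes dyadic time intervals, as sliding-window algorithms do [16].

*Parameters.* For each $k\ge1$ with $\Gamma_k>0$, use a table with

$$D_k=\Big\lceil\sqrt{B\Gamma_k/2^k}\,\Big\rceil$$

cells. These $k$ satisfy $2^k\le B$, because $g$ vanishes beyond $2^B$. Consequently

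$$\sum_k2^kD_k\le3B,\qquad\sum_k\Gamma_k/D_k\le1. \tag{15}$$

Table $k$ serves the *levels* $j$ with $2^k<j\le2^{k+1}$. Level $j$ divides time into consecutive intervals of length $n_j=2^jB$. Choose a power of two $M_j$ so that $\kappa_j=2\pi/M_j$ satisfies

$$\tfrac12\sqrt{D_k/n_j}<\kappa_j\le\sqrt{D_k/n_j}\le1.$$

Put $\beta_j=\frac12g(n_j)\sqrt{n_j/D_k}$. Monotonicity gives $n_jg(n_j)^2\le2\sum_{n_j/2\le a<n_j}g(a)^2$, and these ages lie in $\mathcal A_k$. By (15), $\sum_j\beta_j^2\le1/2$.

*Updates.* Each cell keeps its running label sum modulo the largest $M_j$ of its table. When a level-$j$ interval begins and the running sum is $S$, the cell stores random signs $\sigma_1$ and $\sigma_2$ with means $\cos\kappa_jS$ and $\sin\kappa_jS$. When the interval ends with sum $S'$, the cell stores a random sign $\chi$ with mean $\frac12(\sigma_1\sin\kappa_jS'-\sigma_2\cos\kappa_jS')$.

Given the samples, the signs $\chi$ are independent, and each has mean $\frac12\sin\kappa_j(S'-S)$. The cell keeps them for the last three completed intervals of each level.

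Table $k$ uses at most $D_k(C2^k+\frac12\log(B/D_k))$ bits. Since $\log(B/D_k)\le k+B2^{-k}/D_k$, the total is at most $CB$ by (15).

*Output.* At time $n$, put $e_j=n_j(\lfloor n/n_j\rfloor-1)$. The range $(e_{j+1},e_j]$ consists of one or two level-$j$ intervals. For each level that has a table, select those that lie at positive times. The selected intervals are disjoint, and their signs are still stored. Output

$$f(x)=\sin\Big(\sum_H\beta_H\chi_H(x)\Big).$$

Here $H$ runs over the selected intervals, $\beta_H$ is the coefficient of the level of $H$, and $\chi_H(x)$ is its sign in the cell containing $x$. Note that $\sum_H\beta_H^2\le1$.

*Retention.* A sample outside the selected intervals has retention zero. Suppose that sample $t$ lies in a selected interval $H$ of level $j$. Given the inputs, the signs of the other selected intervals are symmetric, mutually independent, and independent of $(y_t,\chi_H(x_t))$. Hence

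$$E[y_tf(x_t)]=\sin\beta_j\;E[y_t\chi_H(x_t)]\prod_{H'\ne H}\cos\beta_{H'}.$$

The product is at least $1/2$, and

$$E[y_t\chi_H(x_t)]=\tfrac12\sin\kappa_j\Big(1-\frac{1-\cos\kappa_j}{D_k}\Big)^{n_j-1}\ge\tfrac14\sin\kappa_j.$$

The retention is therefore at least $c\beta_j\kappa_j\ge cg(n_j)$.

Every sample of age $a\ge16B$ lies in $(e_{j+1},e_j]$ for some $j\ge3$. Then $a>n_j$, so $g(a)\le g(n_j)$. If level $j$ has no table, monotonicity gives $g(n_j)=0$. In either case the retention is at least $cg(a)$. $\diamond$

## 6 Conclusion

For independent, identically distributed samples seen once, interference has a cost that no architecture or learning algorithm avoids. A weak retention $\gamma$ costs about $\gamma^2/(2\ln2)$ bits in batch learning and $\gamma^2\log(1/\gamma)$ bits in sequential learning. The same inequality limits memorization and guarantees generalization, which relates the three quantities that [1] sought to balance. Under the conditions of Theorem 2, it is met by a look-up table that keeps a few cells adjustable and consolidates the others to single bits.

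The constant is exact only for one pass and weak retention. Theorems 3 and 4 are tight up to constant factors, and Theorem 3 does not cover reshuffling between epochs. The optimality of tables is proved for random labels and does not imply that they predict structured targets well. Finding the exact constants in Theorems 3 and 4, and the exact cost of intermediate levels of retention, remains open.

## Appendix: Proof of Theorem 1

Put $\Lambda_0=\ln(1/\gamma_0)$. All estimates below hold once $\Lambda_0$ exceeds an absolute constant.

**Step 1: independent continuations.** Fix $s\le n$. Continue training from $W_s$ to time $n$ repeatedly, with the same seed and independent fresh samples. Call the final states $W^1,W^2,\dots$. Given $\mathcal F_s$, they are independent copies of $W_n$. For $t\le s$ and $j\ge1$, put

$$J^{(j)}_{t,s}=4^{-j}\,I\big(Z_t;W^1,\dots,W^{4^j}\mid\mathcal F_{t-1}\big).$$

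Let $a\le s$ and $L=4^j$. By the chain rule, subadditivity of the entropy $H$, and conditional independence,

$$\begin{aligned}
L\sum_{t=a}^sJ^{(j)}_{t,s}
&=H(W^1,\dots,W^L\mid\mathcal F_{a-1})-H(W^1,\dots,W^L\mid\mathcal F_s)\\
&\le L\big[H(W_n\mid\mathcal F_{a-1})-H(W_n\mid\mathcal F_s)\big]
=L\sum_{t=a}^sI_{t,n}.
\end{aligned}$$

Taking nonnegative combinations over $a$ gives

$$\sum_{t\le s}\omega_tJ^{(j)}_{t,s}\le\sum_{t\le s}\omega_tI_{t,n}
\qquad\text{whenever }0\le\omega_1\le\dots\le\omega_s. \tag{16}$$

**Step 2: the information needed for one sample.** For $j\ge1$ and $v>0$, define

$$\psi_j(v)=\frac4{\Lambda_0j^2}\,\frac{2^j}{\sqrt v}\,\mathbf 1\{v\le4^{-j}\}.$$

These functions are nonincreasing, and

$$\sum_{j\ge1}\int_0^\infty\psi_j(v)\,dv=\sum_{j\ge1}\frac8{\Lambda_0j^2}\le\frac{14}{\Lambda_0}. \tag{17}$$

**Lemma 2** *Let $t\le s\le n$, $\gamma=|\gamma_t|\in(0,\gamma_0]$ and $\Lambda=\ln(1/\gamma)$. If $v\ge d_t+\dots+d_s$ and $v\ge\Lambda^{12}\gamma^2$, then*

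$$\Big(1-\frac{10}{\Lambda_0}\Big)\frac{\gamma^2}{2v}\le I_{t,s}+\sum_{j\ge1}\psi_j(v)J^{(j)}_{t,s}. \tag{18}$$

**Proof.** We split $G=F_s-F_{t-1}$ into a part small enough for Lemma 1 and larger parts that can be computed from few continuations.

Put $\lambda=\gamma/v$ and $\theta_j=8\sqrt\Lambda\,2^{-j}$. Let $k\ge0$ be least with $\lambda\theta_k\le1/\Lambda$. If $k\ge1$, minimality and $\gamma\le\Lambda^{-6}\sqrt v$ give

$$2^k<16\Lambda^{3/2}\lambda\le\Lambda^{-4}v^{-1/2}\le1/\gamma. \tag{19}$$

In every case, $k\le2\Lambda$.

For $0\le j\le k$, define an estimate of $G$ and a thresholded version of it:

$$\hat G_j(z)=4^{-j}\sum_{i=1}^{4^j}\phi(z,W^i)-F_{t-1}(z),\qquad
S_j=\operatorname{sgn}(\hat G_j)\,\big(|\hat G_j|-\theta_j\big)_+ .$$

Since $|\hat G_j|\le2\le\theta_0$, we have $S_0=0$ and $|S_j|\le2$.

For $z=Z_t$ or $z=Z'$, call the outcome *good* if $|\hat G_j(z)-G(z)|\le\theta_j/2$ for all $j\le k$. Given $z$ and $\mathcal F_s$, the scores $\phi(z,W^i)$ are independent with mean $F_s(z)$. By Hoeffding's inequality, in either case the outcome fails to be good with probability at most

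$$\sum_{j=0}^k2\exp(-4^j\theta_j^2/8)=2(k+1)\gamma^8\le\gamma^7.$$

On a good outcome, $S_j$ lies between $0$ and $G$, and $|G-S_j|\le3\theta_j/2$. Therefore

$$|G-S_k|\le\min\{|G|,3\theta_k\},\qquad |S_j-S_{j-1}|\le\min\{|G|,3\theta_j\}. \tag{20}$$

Let $T_*$ be $G-S_k$ clipped to $[-3\theta_k,3\theta_k]$. For $1\le j\le k$, let $T_j$ be $S_j-S_{j-1}$ clipped to $[-3\theta_j,3\theta_j]$. Each of these functions is also bounded by $4$. On a good outcome no clipping occurs, so $G=T_*+\sum_jT_j$. The other outcomes change the gap by at most $2(4k+6)\gamma^7\le\gamma^6$. By (4),

$$\gamma\le|\operatorname{gap}(T_*)|+\sum_{j=1}^k|\operatorname{gap}(T_j)|+\gamma^6. \tag{21}$$

By (4) and (20), each of $T_*,T_1,\dots,T_k$ has second moment at $Z'$ at most $v+16\gamma^7\le(1+1/\Lambda)v$.

The function $T_*$ depends on $\mathcal F_{t-1}$, $W_s$ and the continuations. Given the first two, the continuations are independent of $Z_t$. Lemma 1, with $3\lambda\theta_k\le3/\Lambda$, gives

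$$\lambda|\operatorname{gap}(T_*)|\le I_{t,s}+\tfrac12\lambda^2v\,(1+5/\Lambda). \tag{22}$$

The function $T_j$ depends only on $\mathcal F_{t-1}$ and the first $4^j$ continuations. Apply Lemma 1 with parameter $\lambda_j=\lambda2^{j-k}/\Lambda$, for which $3\lambda_j\theta_j\le3/\Lambda^2$. This gives

$$\lambda_j|\operatorname{gap}(T_j)|\le4^jJ^{(j)}_{t,s}+\lambda_j^2v.$$

Multiplying by $\lambda/\lambda_j$, we obtain

$$\lambda|\operatorname{gap}(T_j)|\le\Lambda2^{k+j}J^{(j)}_{t,s}+\lambda^2v\,2^{j-k}/\Lambda. \tag{23}$$

Multiply (21) by $\lambda$ and substitute (22) and (23). Since $\lambda\gamma=\lambda^2v=\gamma^2/v$,

$$\Big(\frac12-\frac5\Lambda\Big)\frac{\gamma^2}v\le I_{t,s}+\sum_{j=1}^k\Lambda2^{k+j}J^{(j)}_{t,s}.$$

For $1\le j\le k$, inequality (19) gives $v\le4^{-j}$. Together with $j\le2\Lambda$, it also gives

$$\Lambda2^{k+j}\le\Lambda^{-3}2^jv^{-1/2}\le\psi_j(v).$$

This proves (18). $\diamond$

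**Step 3: integration over accumulated interference.** Put $V_0=0$ and $V_s=d_1+\dots+d_s$. By (2), $V_n\le1$. Let $\mathcal T$ be the set of indices in (5). For $t\in\mathcal T$, put

$$\Lambda_t=\ln(1/|\gamma_t|),\qquad v_t=\Lambda_t^{12}\gamma_t^2+d_t.$$

Take $u\in(0,1+1/\Lambda_0)$ different from all the $V_s$, and let $s$ be the largest index in $\{0,\dots,n\}$ with $V_s\le u$. Suppose $t\in\mathcal T$ and $u-V_{t-1}\ge v_t$. Then $V_t\le u$, so $t\le s$. Also $d_t+\dots+d_s\le u-V_{t-1}$, so Lemma 2 applies with $v=u-V_{t-1}$.

Sum (18) over these $t$, and enlarge the sums on the right to all $t\le s$. The first is bounded by (3). The others are bounded by (16), because $\psi_j(u-V_{t-1})$ is nondecreasing in $t\le s$. Thus

$$\Big(1-\frac{10}{\Lambda_0}\Big)\sum_{t\in\mathcal T}\frac{\gamma_t^2\,\mathbf 1\{u-V_{t-1}\ge v_t\}}{2(u-V_{t-1})}
\le b+\sum_{t:\,V_{t-1}<u}I_{t,n}\sum_{j\ge1}\psi_j(u-V_{t-1}).$$

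Integrate over $u$. For every $t$, the variable $u-V_{t-1}$ covers $(0,1/\Lambda_0)$. Using (17) and $\sum_tI_{t,n}\le b$, we find

$$\Big(1-\frac{10}{\Lambda_0}\Big)\sum_{t\in\mathcal T}\frac{\gamma_t^2}2\ln\frac1{\Lambda_0v_t}\le\Big(1+\frac{15}{\Lambda_0}\Big)b. \tag{24}$$

Terms with $v_t>1/\Lambda_0$ are negative, so including them preserves the inequality.

Finally, $\ln(1+x)\le x$ gives

$$\ln\frac1{\Lambda_0v_t}\ge2\Lambda_t-13\ln\Lambda_t-\frac{d_t}{\Lambda_0^{12}\gamma_t^2}.$$

Substitute this into (24), and use (2) together with $(\ln\Lambda_t)/\Lambda_t\le(\ln\Lambda_0)/\Lambda_0$. The result is

$$\Big(1-\frac{13\ln\Lambda_0}{2\Lambda_0}\Big)\sum_{t\in\mathcal T}\gamma_t^2\ln\frac1{|\gamma_t|}
\le\frac{1+15/\Lambda_0}{1-10/\Lambda_0}\,b+\Lambda_0^{-12}.$$

Since $b=B\ln2$ and $B\ge1$, this yields (5) with $\eta=O((\ln\Lambda_0)/\Lambda_0)$, which tends to zero with $\gamma_0$. $\diamond$

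## References

[1] S. Weaver, L. Baird, and M. Polycarpou, "An analytical framework for local feedforward networks," *IEEE Transactions on Neural Networks*, vol. 9, pp. 473–482, 1998.

[2] M. McCloskey and N. J. Cohen, "Catastrophic interference in connectionist networks: The sequential learning problem," *Psychology of Learning and Motivation*, vol. 24, pp. 109–165, 1989.

[3] D. J. Amit and S. Fusi, "Learning in neural networks with material synapses," *Neural Computation*, vol. 6, pp. 957–982, 1994.

[4] S. Lahiri and S. Ganguli, "A memory frontier for complex synapses," in *Advances in Neural Information Processing Systems*, 2013.

[5] M. K. Benna and S. Fusi, "Computational principles of synaptic memory consolidation," *Nature Neuroscience*, vol. 19, pp. 1697–1706, 2016.

[6] X. Chen, C. Papadimitriou, and B. Peng, "Memory bounds for continual learning," in *IEEE Symposium on Foundations of Computer Science*, 2022.

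[7] R. Cheng, "Context channel capacity: An information-theoretic framework for understanding catastrophic forgetting," arXiv:2603.07415, 2026.

[8] C. W. Mortensen, R. Pagh, and M. Pătraşcu, "On dynamic range reporting in one dimension," in *ACM Symposium on Theory of Computing*, 2005.

[9] W. Kuszmaul, A. Putterman, T. Xu, H. Zhou, and R. Zhou, "Tight bounds and phase transitions for incremental and dynamic retrieval," in *ACM–SIAM Symposium on Discrete Algorithms*, 2025.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Occam's razor," *Information Processing Letters*, vol. 24, pp. 377–380, 1987.

[11] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Advances in Neural Information Processing Systems*, 2017.

[12] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE Journal on Selected Areas in Information Theory*, vol. 1, pp. 121–130, 2020.

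[13] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *IEEE Symposium on Foundations of Computer Science*, 2020.

[14] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," in *ACM Symposium on Theory of Computing*, 2024.

[15] A. Wald, *Sequential Analysis*. John Wiley and Sons, 1947.

[16] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM Journal on Computing*, vol. 31, pp. 1794–1813, 2002.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
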